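\documentclass[conference]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amsthm,amssymb,amsfonts}
\usepackage{enumerate}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\BMS}{\mathrm{BMS}(c)}
\newcommand{\SYM}{\mathrm{SYM}_q(c)}
\newcommand{\ALL}{\mathrm{ALL}_q(c)}
\newcommand{\C}{\mathrm{C}}
\newcommand{\h}{\mathsf{h}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ball}{\mathbb{B}}

\begin{document}
\title{Covering a Channel Family by Finitely Many Degraded or Upgraded Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The least degraded and the least upgraded channel for the binary-input memoryless output-symmetric (BMS) channels of capacity $c$ miss this capacity by a constant. We determine how fast the two gaps shrink when $K$ channels may be used in place of one. For fixed $0<c<\ln 2$ nats, both are $\Theta(1/\ln^2K)$. Asymptotically, the degraded gap is at least, and the upgraded gap at most, $\Gamma(c)/\ln^2K$, for an explicit $\Gamma(c)\le\pi^2/4$. For the family of all channels with $q$ inputs and fixed capacity $0<c<\ln q$, the upgraded gap is $\Theta((\ln K)^{-2/(q-1)})$. The degraded gap has the same order if $c>\ln(q-1)$. If $c\le\ln(q-1)$, every finite degraded cover contains a channel of capacity zero.
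\end{abstract}

\section{Introduction}
Degradation lets us transfer a performance guarantee from one channel to every better channel \cite{ru08}. It is therefore useful to replace a whole family of channels by one channel that is degraded with respect to all its members. Liu, Hassani, and Urbanke \cite{lhu13} found the best such channel for the family $\BMS$ of binary-input memoryless output-symmetric (BMS) channels of capacity $c$, as well as its upgraded counterpart. The price is considerable. At capacity $0.5$ bit, the two channels miss $c$ by about $0.18$ and $0.12$ bit. No single channel does better, so we ask what can be gained by using several.

Let $\mathcal F$ be a family of channels of capacity $c$. A set of channels is a {\em degraded cover} of $\mathcal F$ if it contains a degraded version of every member of $\mathcal F$. Its {\em gap} is $c$ minus the smallest capacity in the set. An {\em upgraded cover} is defined likewise, and its gap is the largest capacity in the set minus $c$. Let $d_K(\mathcal F)$ and $u_K(\mathcal F)$ be the infima of these gaps over covers with at most $K$ channels. The gaps computed in \cite{lhu13} are $d_1(\BMS)$ and $u_1(\BMS)$.

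We measure information in nats. The input size $q$ and the capacity $0<c<\ln q$ are fixed, and $K\to\infty$. We prove the following.
\begin{enumerate}[(i)]
\item For $\BMS$, both gaps are $\Theta(1/\ln^2K)$. Moreover,
\begin{equation*}
\limsup_{K\to\infty}u_K\ln^2K\le\Gamma(c)\le\liminf_{K\to\infty}d_K\ln^2K,
\end{equation*}
with $\Gamma(c)$ given by (\ref{equ-Gamma}). Thus upgrading is asymptotically no more costly than degrading. The numbers in \cite[Table I]{lhu13} show the same ordering at $K=1$.
\item For channels that are symmetric under all permutations of their $q$ inputs, both gaps are $\Theta((\ln K)^{-2/(q-1)})$.
\item For the family of all channels with $q$ inputs, $u_K$ again has this order. So does $d_K$ if $c>\ln(q-1)$. If $c\le\ln(q-1)$, then $d_K=c$ for every $K$.
\end{enumerate}

Finite degraded covers of $\BMS$ are known as dominating sets. They were used to prove the universality of spatially coupled codes \cite{kru13} and to construct universal polar codes \cite{hu13}. The best count we know is due to Wang and Guruswami \cite{wg24}. They sandwich all BMS channels between about $4^n$ pairs of channels whose capacities differ by about $2/n$, which gives gaps $O(1/\ln K)$. We know of no earlier lower bound for large $K$. For $q=2$, degradation is a pointwise comparison of concave functions, so the exponent in (i) is the one suggested by the entropy of convex functions \cite{bronshtein76,gw15}. Those results give no sharp constants, and for $q\ge3$ this description of degradation is not available.

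A related problem is to approximate {\em one} channel by a degraded or upgraded channel with $L$ outputs. The worst-case cost has order $L^{-2/(q-1)}$ \cite{kt19,ot21}. The approximations have real parameters that depend on the channel, and (iii) shows that these parameters cannot always be discretized. Where our covers exist, they keep this power law and need on average a bounded number of bits per output letter. Our grid combines the reduction to binary inputs in \cite{ot21} with equally spaced angles, as in \cite{zl26}. The constant $\Gamma(c)$ comes from applying the envelope construction of \cite{lhu13} to a random family. This part borrows ideas from the study of random convex hulls and convex chains \cite{rs63,brsz00}.

\subsection{Channel Model}
A channel $W$ has inputs $\{1,\dots,q\}$ and a standard Borel output space. Let $\Delta\subset\mathbb R^q$ be the probability simplex and $\bar p$ its center. We describe $W$ by the law $\mu_W$ of the posterior $p\in\Delta$ of a uniform input, and we identify channels with the same law. The mean of $\mu_W$ is $\bar p$. Every probability measure $\mu$ with this mean arises, namely from the channel whose output given $x$ has law $qp_x\mu(\dd p)$.

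We call $W$ {\em symmetric} if $\mu_W$ is invariant under all permutations of the coordinates. Denote by $\ALL$ the family of all channels of capacity $c$, and by $\SYM$ its symmetric members. Then $\mathrm{SYM}_2(c)=\BMS$. As in \cite{lhu13}, covers of $\SYM$ are required to consist of symmetric channels. Implied constants may depend on $q$ and $c$.

\subsection{Functionals of Measures}
Let $H$ denote entropy and $D(\cdot\|\cdot)$ relative entropy. Let $I(P,W)$ be the mutual information for the input law $P$. The {\em capacity} is $\C(W)\triangleq\max_PI(P,W)$, and we write
\begin{equation*}
I(W)\triangleq I(\bar p,W)=\ln q-\int H\,\dd\mu_W.
\end{equation*}
For a symmetric channel, $\C(W)=I(W)$. By Bayes' rule, $I(P,W)$ is the $\mu_W$-integral of a function that is jointly continuous in $P$ and $p$. Hence $\C$ is weakly continuous, and $\ALL$ and $\SYM$ are weakly compact.

\subsection{Degradedness}
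We write $V\preceq W$ if $V$ is obtained by processing the output of $W$. Blackwell's theorem \cite{blackwell53} states that $V\preceq W$ if and only if $\int f\dd\mu_V\le\int f\dd\mu_W$ for all continuous convex $f$ on $\Delta$.

\begin{lemma}\label{lemma-basic}
Let $V\preceq W$ and $G(P)\triangleq I(P,W)-I(P,V)$.
\begin{enumerate}[(i)]
\item For every $P$, $\;q(\min_xP_x)\,G(\bar p)\le G(P)\le q\,G(\bar p)$.
\item If $F$ is smooth on $\Delta$ and its Hessian has operator norm at most $1$, then $|\int F\dd\mu_W-\int F\dd\mu_V|\le G(\bar p)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The function $G$ is nonnegative. It is also concave, by the data processing inequality for a variable that selects the input law. Now $P$ is a mixture in which $\bar p$ has weight $q\min_xP_x$, and $\bar p$ is a mixture in which $P$ has weight $1/q$. This gives (i). The Hessian of $-H$ is $\mathrm{diag}(1/p_x)$, so both functions $-H\pm F$ are convex. This gives (ii).
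\end{proof}

Two consequences let us work with $I$ when we construct covers. First, if $V\preceq W$, then
\begin{equation}\label{equ-C-I}
\C(W)-\C(V)\le q\,(I(W)-I(V)).
\end{equation}
Second, averaging $\mu_V$ over all permutations preserves $I(V)$, and it preserves degradedness or upgradedness with respect to any symmetric channel. We call this {\em symmetrization}.

Let $\phi_z\ge0$ be finitely many functions on $\Delta$ with sum $1$. They define a channel $V\preceq W$ whose transition matrix has the columns $q\int\phi_z(p)\,p\,\dd\mu_W$. For any points $r_z\in\Delta$,
\begin{equation}\label{equ-merge}
I(W)-I(V)\le\sum_z\int\phi_z(p)D(p\|r_z)\,\dd\mu_W.
\end{equation}
Indeed, equality holds if $r_z$ is the posterior given $z$, and any other choice adds a nonnegative relative entropy.

\subsection{Cells}
For $\theta\in[0,\pi/2]^{q-1}$, put $t_i=\sin^2\theta_i$ for $i<q$, put $t_q=1$, and define
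\begin{equation*}
\Phi(\theta)_x\triangleq t_x\prod_{i<x}(1-t_i).
\end{equation*}
The map $\Phi$ is onto $\Delta$ and is affine in each $t_i$. A {\em cell of level $j$} is a closed dyadic subcube of side $2^{-j}\pi/2$. With $b\triangleq2^{q-1}$, there are $b^j$ such cells. The cell of level $0$ is the {\em root}. Let $Q^{(m)}$ be the ancestor $m$ levels above the cell $Q$, and let $r_Q$ be the image under $\Phi$ of the center of $Q$.

\begin{lemma}\label{lemma-cell}
Let $A\triangleq144(q-1)$. If $Q$ has level $j$ and $\theta\in Q^{(m)}$, where $0\le m\le j$, then $D(\Phi(\theta)\|r_Q)\le A\,4^{-j}16^m$.
\end{lemma}
\begin{proof}
The computation is given in Appendix \ref{app-cell}.
\end{proof}

For each $p\in\Delta$ we fix, measurably, a preimage under $\Phi$ and a nested sequence of cells containing it, one per level. We set $1_Q(p)=1$ if $Q$ is in this sequence, and $1_Q(p)=0$ otherwise.

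\section{Degraded Covers}
We begin with an obstruction that is absent for binary inputs. It shows that compactness of a family does not guarantee a useful finite cover.

\begin{theorem}\label{theorem-threshold}
If $0<c\le\ln(q-1)$, then every finite or countable degraded cover of $\ALL$ contains a channel of capacity zero. In particular, $d_K(\ALL)=c$ for all $K$.
\end{theorem}
\begin{proof}
Here $q\ge3$. Take the erasure channel of capacity $c$ on the inputs $1,\dots,q-1$. For a probability vector $a$ on these inputs, form $W_a$ by adding an input $q$ whose row is the $a$-mixture of the other rows. An encoder can simulate the new input by randomizing, so $\C(W_a)=c$.

Output processing is linear, so every $V\preceq W_a$ satisfies
\begin{equation*}
V(\cdot|q)=\sum_{x<q}a_xV(\cdot|x).
\end{equation*}
For fixed $V$, the solutions $a$ form the intersection of an affine subspace with a simplex of dimension $q-2\ge1$. Countably many proper affine subspaces do not cover this simplex. Hence some $V$ in the cover satisfies the relation for every $a$. All its rows are then equal.
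\end{proof}

The obstruction is a linear dependence among the rows. To measure the distance from such a dependence, fix $W$ and define, for a bounded function $\psi\ge0$ on $\Delta$,
\begin{equation*}
Z(\psi)\triangleq\Big\{\int g(p)\psi(p)\,p\,\dd\mu_W:\ |g|\le1\Big\}\subset\mathbb R^q.
\end{equation*}
This set is compact, convex, and symmetric about the origin. It is monotone and positively homogeneous in $\psi$. Let $\Ball$ be the Euclidean unit ball, and note that $Z(1)\subseteq\Ball$.

\begin{lemma}\label{lemma-rank}
Let $\mathcal F=\SYM$ with $c>0$, or $\mathcal F=\ALL$ with $c>\ln(q-1)$. There is a $\sigma>0$ such that $Z(1)\supseteq\sigma\Ball$ for all $W\in\mathcal F$.
\end{lemma}
\begin{proof}
The support function of $Z(1)$ is $a\mapsto\int|\langle a,p\rangle|\dd\mu_W$. By compactness, it suffices to exclude that $\langle a,p\rangle=0$ almost surely for some $W\in\mathcal F$ and $a\ne0$. Suppose that this happens. Integrating gives $\sum_xa_x=0$.

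If $W$ is symmetric, every permutation of $a$ has the same property. Swapping two unequal entries of $a$ and subtracting shows that two coordinates of $p$ agree almost surely. By symmetry all coordinates agree, and $c=0$.

For general $W$ we have $\sum_xa_xW(\cdot|x)=0$. Moving an input law in the direction $\pm a$ thus leaves the output law fixed, and changes the mutual information affinely. So capacity is achieved by an input law with a zero entry, and $c\le\ln(q-1)$.
\end{proof}

\begin{lemma}\label{lemma-shape}
For $0<s\le s'$ there is a finite set $\mathcal T(s,s')$ of invertible matrices with the following property. Every origin-symmetric convex body $Z$ with $s\Ball\subseteq Z\subseteq s'\Ball$ satisfies $T\Ball\subseteq Z\subseteq qT\Ball$ for some $T\in\mathcal T(s,s')$.
\end{lemma}
\begin{proof}
John's theorem \cite{john48} gives a matrix $T_0$ with $T_0\Ball\subseteq Z\subseteq\sqrt q\,T_0\Ball$. Its singular values lie in $[s/\sqrt q,s']$, so $T_0$ belongs to a fixed compact set of invertible matrices. This set has a finite subset that contains, for each $T_0$, a matrix $T_1$ with $\|T_0^{-1}T_1\|\le q^{1/4}$ and $\|T_1^{-1}T_0\|\le q^{1/4}$. Take $T=q^{-1/4}T_1$.
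\end{proof}

The next lemma is the main construction. Each cell yields one output letter. The letter borrows a little mass from the ancestors of the cell, which gives enough freedom to place its column exactly on a lattice. The unused mass is passed on to the next coarser level.

\begin{lemma}\label{lemma-degrade}
For each $\sigma>0$ and $J\ge1$ there is a set of $\exp(O(b^J))$ channels with the following property. For every $W$ with $Z(1)\supseteq\sigma\Ball$, the set contains a $V\preceq W$ with $I(W)-I(V)\le4A\,4^{-J}$. The implied constant depends only on $q$ and $\sigma$.
\end{lemma}
\begin{proof}
{\em Weights.} Set $\psi_{\mathrm{root}}=1$. For a cell $Q$ with parent $Q'$, set
\begin{equation*}
\psi_Q\triangleq\frac{31}{32}1_Q+\frac{1}{32b}\psi_{Q'}.
\end{equation*}
The functions $\psi_Q$ of each level sum to $1$. Since $\psi_{Q'}\ge\frac{31}{32}1_{Q'}$,
\begin{equation}\label{equ-parent}
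\frac{1}{32b}\psi_{Q'}\le\psi_Q\le2\psi_{Q'}.
\end{equation}
Unrolling the recursion gives $\psi_Q\le\sum_m(32b)^{-m}1_{Q^{(m)}}$. For given $p$ and $m\le j$, exactly $b^m$ cells $Q$ of level $j$ have $1_{Q^{(m)}}(p)=1$. Lemma \ref{lemma-cell} therefore gives
\begin{equation}\label{equ-level}
\sum_{Q\text{ of level }j}\psi_Q(p)D(p\|r_Q)\le2A\,4^{-j}.
\end{equation}

{\em Shapes.} Going from the root to level $J$, we choose matrices $M_Q$ with
\begin{equation*}
M_Q\Ball\subseteq Z(\psi_Q)\subseteq qM_Q\Ball.
\end{equation*}
At the root we take a matrix from $\mathcal T(\sigma,1)$. By (\ref{equ-parent}), the body $M_{Q'}^{-1}Z(\psi_Q)$ lies between $\Ball/(32b)$ and $2q\Ball$. So we can take $M_Q=M_{Q'}T_Q$ with $T_Q$ in the fixed finite set $\mathcal T(1/(32b),2q)$.

{\em Output letters.} We now go from level $J$ to level $1$. The function $R_j$ is the fraction of the mass that is still unassigned. We start with $R_J=1$ and maintain
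\begin{equation}\label{equ-rest}
16^{j-J}\le R_j\le8^{j-J}.
\end{equation}
For each cell $Q$ of level $j$, put
\begin{equation*}
\phi_Q\triangleq R_j\,\psi_Q\,\frac{29+g_Q}{32},
\end{equation*}
where the function $g_Q$, with $|g_Q|\le1$, is still to be chosen. Let $R_{j-1}$ be $R_j$ minus the sum of these functions. For any choice of the $g_Q$ we have $R_j/16\le R_{j-1}\le R_j/8$, so (\ref{equ-rest}) persists.

As $g_Q$ varies, the vector $v_Q\triangleq\int\phi_Q\,p\,\dd\mu_W$ ranges over a translate of $Z(R_j\psi_Q)/32$. By (\ref{equ-rest}), the range of $M_Q^{-1}v_Q$ contains a ball of radius $16^{j-J}/32$. We can thus choose $g_Q$ such that
\begin{equation*}
M_Q^{-1}v_Q\in\eta_j\mathbb Z^q,\qquad\eta_j\triangleq\frac{16^{j-J}}{32q}.
\end{equation*}
Finally, set $\phi_{\mathrm{root}}=R_0$. The functions $\phi_Q$ of levels $0,\dots,J$ are nonnegative and sum to $1$. They define a channel $V\preceq W$ with columns $qv_Q$.

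{\em Counting.} Since $0\le\phi_Q\le\psi_Q$, the lattice point $M_Q^{-1}v_Q$ lies in $q\Ball$. It takes at most $(1+2q/\eta_j)^q$ values. The matrix $M_{\mathrm{root}}$, the matrices $T_Q$, and these lattice points determine every $v_Q$ except $v_{\mathrm{root}}$. The latter follows from $\sum_Qv_Q=\bar p$. So the logarithm of the number of possible channels $V$ is at most
\begin{equation*}
\ln|\mathcal T(\sigma,1)|+\sum_{j=1}^Jb^j\,O(1+J-j)=O(b^J).
\end{equation*}

{\em Loss.} At level $j$ we have $\phi_Q\le8^{j-J}\psi_Q$. By (\ref{equ-merge}) and (\ref{equ-level}),
\begin{equation*}
I(W)-I(V)\le\sum_{j=0}^J8^{j-J}\,2A\,4^{-j}\le4A\,4^{-J}.\qedhere
\end{equation*}
\end{proof}

The converse is a packing argument with bump functions. It applies to both kinds of covers.

\begin{lemma}\label{lemma-pack}
Let $0<c<\ln q$ and $K\ge2$. Assign to each $W\in\SYM$ a channel $V_W$, not necessarily symmetric, that is degraded or upgraded with respect to $W$. If at most $K$ distinct channels are used, then for some $W$,
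\begin{equation*}
|I(V_W)-c|=\Omega\big((\ln K)^{-2/(q-1)}\big).
\end{equation*}
\end{lemma}
\begin{proof}
Let $N=\lfloor8\ln K\rfloor+1$. The relatively open set $\{p\in\Delta:p_1>\dots>p_q>0\}$ contains $N$ disjoint $(q-1)$-dimensional balls of radius $\rho=\Omega(N^{-1/(q-1)})$. Call their centers $a_1,\dots,a_N$. Fix a smooth function $f$, supported in the open unit ball, with $f(0)>0$ and with Hessian of norm at most $1$. Put $f_i(p)=\rho^2f((p-a_i)/\rho)$.

Let $\alpha=\min\{c/\ln q,\,1-c/\ln q\}$. For $S\subseteq\{1,\dots,N\}$ we define a symmetric measure $\mu_S$. It has mass $\alpha/(q!N)$ at each permutation of each $a_i$ with $i\in S$. If the remaining mass is placed at $\bar p$, the capacity is at most $\alpha\ln q\le c$. If it is spread evenly over the vertices of $\Delta$, the capacity is at least $(1-\alpha)\ln q\ge c$. We use the mixture of these two choices that has capacity $c$.

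By Hoeffding's inequality, a Hamming ball of radius $N/4$ contains at most a fraction $e^{-N/8}$ of all subsets. Greedy selection thus gives at least $e^{N/8}>K$ subsets at mutual distances at least $N/4$. Two of them, say $S$ and $S'$, are assigned the same channel $V$. The function $F=\sum_{i\in S}f_i-\sum_{i\in S'}f_i$ has Hessian of norm at most $1$. Applying Lemma \ref{lemma-basic}(ii) twice,
\begin{equation*}
2|I(V)-c|\ge\int F\,\dd(\mu_S-\mu_{S'})\ge\frac{\alpha f(0)}{4\,q!}\,\rho^2.\qedhere
\end{equation*}
\end{proof}

\begin{theorem}\label{theorem-degraded}
Let $\mathcal F=\SYM$ with $0<c<\ln q$, or $\mathcal F=\ALL$ with $\ln(q-1)<c<\ln q$. Then
\begin{equation*}
d_K(\mathcal F)=\Theta\big((\ln K)^{-2/(q-1)}\big).
\end{equation*}
\end{theorem}
\begin{proof}
Apply Lemma \ref{lemma-degrade} with the $\sigma$ of Lemma \ref{lemma-rank}, and keep only the channels produced from members of $\mathcal F$. For $\SYM$, symmetrize them. By (\ref{equ-C-I}), this is a cover of size $\exp(O(b^J))$ and gap $O(4^{-J})$. Since $4^{-J}=(b^J)^{-2/(q-1)}$, the upper bound follows.

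For $\SYM$, the lower bound is Lemma \ref{lemma-pack}. For $\ALL$, consider a cover with gap $\epsilon$. We may assume that $\epsilon\le(c-\ln(q-1))/2$. Let $V\preceq W$ be the pair given by Lemma \ref{lemma-pack}, and let $P$ achieve $\C(V)$. Then $H(P)\ge c-\epsilon$ exceeds $\ln(q-1)$ by a fixed amount, so $\min_xP_x\ge\tau$ for some $\tau=\tau(q,c)>0$. Lemma \ref{lemma-basic}(i) gives $\epsilon\ge G(P)\ge q\tau(c-I(V))$.
\end{proof}

One might hope that invariance under a transitive group of permutations is enough for a vanishing gap. Already additive noise on $\mathbb F_4$ is a counterexample.

\begin{proposition}\label{prop-additive}
Every finite degraded cover of the additive-noise channels on $\mathbb F_4$ of capacity $1/2$ bit contains a channel $V$ with $I(V)<0.19$ bit.
\end{proposition}
\begin{proof}
In this proof we use bits, and $h_2$ is the binary entropy function. Write the additive group as $\{\pm1\}^2$. Let $Y_i=X_iN_i$, where the noise has the law
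\begin{equation*}
\tfrac14(1+an_1+an_2+sn_1n_2),\qquad0\le a\le\tfrac{1+s}{2}.
\end{equation*}
Let $s>0$ be small. At $a=0$ the capacity is close to $0$. At $a=(1+s)/2$ the noise entropy is $h_2(\frac{1+s}2)+\frac{1-s}2<\frac32$, so the capacity exceeds $1/2$. Choose $a$ such that the capacity equals $1/2$, and call the channel $W_s$.

A finite cover contains a channel $V$, with output $Y'$, that is degraded with respect to $W_s$ along a sequence $s\to0$. For a uniform input, $\E[X_i|Y]=aY_i$ and $\E[X_1X_2|Y]=sY_1Y_2$. Hence $|\E[X_1X_2|Y']|\le s$ along the sequence, and so $\E[X_1X_2|Y']=0$.

For each fixed $s$ in the sequence, this forces $\E[Y_1Y_2|Y']=0$. Since $|Y_1\pm Y_2|=1\pm Y_1Y_2$, we obtain $|\E[X_1|Y']|+|\E[X_2|Y']|\le a$. The posterior given $Y'$ is therefore a mixture of the four laws $(1\pm ax_i)/4$. Each has entropy $1+h_2(\frac{1-a}2)$. Using the concavity of entropy and letting $s\to0$ gives $I(V)\le1-h_2(1/4)<0.19$.
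\end{proof}

\section{Upgraded Covers}
An upgraded channel need not respect linear dependencies among the rows, and no threshold appears.

\begin{theorem}\label{theorem-upgraded}
Let $\mathcal F=\SYM$ or $\mathcal F=\ALL$, with $0<c<\ln q$. Then
\begin{equation*}
u_K(\mathcal F)=\Theta\big((\ln K)^{-2/(q-1)}\big).
\end{equation*}
\end{theorem}
\begin{proof}
The lower bound follows from Lemma \ref{lemma-pack} and $\C(V)\ge I(V)$.

Let $\mathcal N_j$ be the image under $\Phi$ of the corners of the cells of level $j$. Then $n_j\triangleq|\mathcal N_j|\le b^{j+1}$, and $\mathcal N_0$ is the vertex set of $\Delta$. Given $p$, with cell $Q$ at level $j$, round each $t_i$ independently and without bias to one of its two extreme values on $Q$. The resulting random point $p'\in\mathcal N_j$ has mean $p$. By Lemma \ref{lemma-cell},
\begin{equation*}
H(p)-\E H(p')=\E D(p'\|r_Q)-D(p\|r_Q)\le A\,4^{-j}.
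\end{equation*}
We call this operation splitting onto $\mathcal N_j$.

Start with $\rho_J=\mu_W$, and do the following for $j=J,\dots,1$. Split $\rho_j$ onto $\mathcal N_j$. Round each mass down to a multiple of $8^{j-J-1}/n_j$, and call the result $\nu_j$. Let $\rho_{j-1}$ be the remainder. Finally, split $\rho_0$ onto $\mathcal N_0$ to obtain $\nu_0$.

The measure $\sum_j\nu_j$ arises from $\mu_W$ by mean-preserving splits, so it describes a channel $U\succeq W$. Since $\rho_j$ has mass at most $8^{j-J}$,
\begin{equation*}
I(U)-I(W)\le\sum_{j=0}^J8^{j-J}A\,4^{-j}\le2A\,4^{-J}.
\end{equation*}
For $j\ge1$, the measure $\nu_j$ is specified by $n_j$ nonnegative integers with sum at most $8n_j$. This leaves at most $2^{9n_j}$ choices. The measure $\nu_0$ is then determined by the condition $\int p\,\dd\mu_U=\bar p$. So there are $\exp(O(b^J))$ possible channels $U$. We conclude by (\ref{equ-C-I}) and, for $\SYM$, by symmetrization.
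\end{proof}

\section{Explicit Constants for BMS Channels}
From now on all channels are BMS. Let $|D|=|p_1-p_2|$ and, following \cite{lhu13}, define
\begin{equation*}
\Lambda_W(z)\triangleq\E\big[1-\max\{z,|D|\}\big].
\end{equation*}
Let $\mathcal R(W)=\{(z,y):0<z<1,\ 0<y\le\Lambda_W(z)\}$. This region lies in the triangle $0<y\le1-z$, $z>0$. We equip the triangle with the measure
\begin{equation*}
\lambda(\dd z\,\dd y)\triangleq w(z)\,\dd z\,\dd y,\qquad w(z)\triangleq\frac1{1-z^2},
\end{equation*}
whose total mass is $\ln2$. We use two facts from \cite{ru08,lhu13}. First, $U\succeq W$ if and only if $\mathcal R(U)\subseteq\mathcal R(W)$. Second, $\lambda(\mathcal R(W))=\ln2-\C(W)$.

Consider the channels $U$ whose $|D|$-density has positive masses $\alpha_1,\dots,\alpha_k$ at $0<x_1<\dots<x_k<1$, and any remaining mass at $x_{k+1}\triangleq1$. The function $\Lambda_U$ is piecewise linear, and it is determined by its $k$ corners $(x_i,\Lambda_U(x_i))$. Let $\Pi_k$ be the measure on these channels given by $\lambda^{\otimes k}$ on their ordered corners. In particular, $\Pi_0$ is the unit mass at the perfect channel.

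For a finite set $S$ of points in the triangle, let $U(S)$ be the channel whose $\Lambda$ function is the smallest nonnegative, nonincreasing, concave function above $S$. If $S$ is nonempty, this is the least degraded channel with respect to the family $\{U(\{s\}):s\in S\}$. We write $U(S)\vee s$ for $U(S\cup\{s\})$, which depends on $S$ only through $U(S)$.

\begin{lemma}\label{lemma-poisson}
Let $S$ be a Poisson process on $\mathcal R(W)$ with intensity $\beta\lambda$, where $\beta>0$. The law of $U(S)$ is
\begin{equation*}
\sum_{k\ge0}\beta^ke^{-\beta(\C(U)-\C(W))}\,1\{U\succeq W\}\,\Pi_k(\dd U).
\end{equation*}
In particular, this measure has total mass $1$ for every $W$.
\end{lemma}
\begin{proof}
We have $U(S)=U$ exactly when the corners of $\Lambda_U$ belong to $S$ and $S\subseteq\mathcal R(U)$. The corners lie in $\mathcal R(W)$ exactly when $U\succeq W$. In that case $\mathcal R(W)\setminus\mathcal R(U)$ has measure $\C(U)-\C(W)$. It is free of Poisson points with probability $e^{-\beta(\C(U)-\C(W))}$. The Mecke formula \cite[Ch.~4]{lp17} turns the expected sum over $k$-tuples of points of $S$ into an integral against $(\beta\lambda)^{\otimes k}$, with the $k$ points added to $S$. This gives the claim.
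\end{proof}

Thus the set of channels upgraded with respect to $W$ has the same weighted volume for every $W$. It remains to find the volume of the channels with capacity near $c$. Let $\h(x)\triangleq H(\frac{1-x}2,\frac{1+x}2)$ and $\bar c\triangleq\ln2-c$, and define
\begin{equation}\label{equ-Gamma}
\begin{aligned}
\gamma(t)&\triangleq\int_0^1\frac{\dd x}{\sqrt{(1-x^2)\,(1+t(\h(x)-\bar c))}},\\
\Gamma(c)&\triangleq\min_{-1/c<t<1/\bar c}\gamma(t)^2.
\end{aligned}
\end{equation}
Taking $t=0$ shows that $\Gamma(c)\le\pi^2/4$. The function $\gamma$ is strictly convex, so equality holds exactly when $\gamma'(0)=0$. Since $\frac2\pi\int_0^1\h\sqrt w=2\ln2-1$, this happens at $c=1-\ln2$, which is about $0.443$ bit.

\begin{lemma}\label{lemma-volume}
Let $0<c<\ln2$ and $\widetilde\Pi_k\triangleq k!\,(2k)!\,\Pi_k$. The minimum in (\ref{equ-Gamma}) is attained, and the following hold.
\begin{enumerate}[(i)]
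\item The total mass of $\widetilde\Pi_k$ is at most $(\pi/2)^{2k}$.
\item There is a $B=B(c)$ such that, for all $k\ge0$ and $\eta>0$,
\begin{equation*}
\widetilde\Pi_k\{|\C(U)-c|\le\eta\}\le B\,\big((1+B\eta)\Gamma(c)\big)^k.
\end{equation*}
\item If $0<\Gamma'<\Gamma(c)$, then for all large $k$ and all $0<\delta\le\bar c$,
\begin{equation*}
\widetilde\Pi_k\{c\le\C(U)\le c+\delta\}\ge\delta\,(\Gamma')^k.
\end{equation*}
\end{enumerate}
\end{lemma}
\begin{proof}
The proof is given in Appendix \ref{app-volume}.
\end{proof}

\begin{theorem}\label{theorem-lower}
For $0<c<\ln2$,
\begin{equation*}
\liminf_{K\to\infty}\,d_K(\BMS)\ln^2K\ge\Gamma(c).
\end{equation*}
\end{theorem}
\begin{proof}
Let $V_1,\dots,V_K$ be a degraded cover with gap $\epsilon$. Any $U$ with $c\le\C(U)\le c+\delta$ can be degraded to a member of $\BMS$ by adding erasures. Hence $U\succeq V_i$ for some $i$, and $\C(U)-\C(V_i)\le\epsilon+\delta$. Applying Lemma \ref{lemma-poisson} to each $V_i$ and summing gives
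\begin{equation*}
K\ge\beta^ke^{-\beta(\epsilon+\delta)}\,\Pi_k\{c\le\C(U)\le c+\delta\}.
\end{equation*}
Take $k=\lceil\frac12\ln K\rceil$, $\delta=k^{-3}$, and $\beta=k/(\epsilon+\delta)$. By Lemma \ref{lemma-volume}(iii) and Stirling's formula,
\begin{equation*}
\epsilon+\delta\ge\frac{k\Gamma'}{e}\Big(\frac{\delta}{e^{2k}\,k!\,(2k)!}\Big)^{1/k}=\frac{\Gamma'-o(1)}{4k^2}.
\end{equation*}
Now let $K\to\infty$, and then $\Gamma'\to\Gamma(c)$.
\end{proof}

The same measures give a random construction of upgraded covers.

\begin{theorem}\label{theorem-upper}
For $0<c<\ln2$,
\begin{equation*}
\limsup_{K\to\infty}\,u_K(\BMS)\ln^2K\le\Gamma(c).
\end{equation*}
\end{theorem}
\begin{proof}
Given $W$, let points arrive in $\mathcal R(W)$ as a Poisson process with intensity $\lambda$ per unit time. Let $U_\beta$ be the channel generated by the points that have arrived by time $\beta$. The excess $E_\beta\triangleq\C(U_\beta)-\C(W)$ is nonincreasing in $\beta$. By Lemmas \ref{lemma-poisson} and \ref{lemma-volume}(i), for all $\eta>0$,
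\begin{equation}\label{equ-tail}
\Pr\{E_\beta>\eta\}\le e^{-\beta\eta}\cosh(\pi\sqrt\beta/2).
\end{equation}
In particular, $E_\beta\to0$ almost surely.

Fix $0<\eta<1$, and fix $\beta_0$ such that the right side of (\ref{equ-tail}) is at most $1/2$ at $\beta=\beta_0$. For $0<\epsilon<\eta$ we define a measure $\Xi=\Xi_1+\Xi_2$ on channels, which does not depend on $W$. Here $\Xi_1=\sum_k\beta_0^k\,\Pi_k$, and $\Xi_2$ is the image under $(U,s)\mapsto U\vee s$ of
\begin{equation*}
\sum_{k\ge0}\frac{k!}{\epsilon^{k+1}}\,1\{|\C(U)-c|\le2\eta\}\,\Pi_k(\dd U)\,\lambda(\dd s).
\end{equation*}
By Lemma \ref{lemma-volume}(i) and (ii), the total mass of $\Xi$ satisfies
\begin{equation*}
|\Xi|\le\cosh\frac{\pi\sqrt{\beta_0}}2+\frac B\epsilon\cosh\sqrt{\frac{(1+2B\eta)\Gamma(c)}{\epsilon}}.
\end{equation*}

Let $\mathcal G_W=\{U\succeq W:\C(U)\le\C(W)+\epsilon\}$. We claim that $\Xi(\mathcal G_W)\ge1/2$ whenever $c\le\C(W)\le c+\eta$. With probability at least $1/2$ we have $E_{\beta_0}\le\eta$. On this event, either $U_{\beta_0}\in\mathcal G_W$, or a later arrival moves the excess from $(\epsilon,\eta]$ into $[0,\epsilon]$. By Lemma \ref{lemma-poisson}, the first case has probability at most $\Xi_1(\mathcal G_W)$. The probability of the second case is at most the expected number of such arrivals, which is
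\begin{equation*}
\int_0^\infty\!\!\int_{\mathcal R(W)}\!\!\Pr\{\epsilon<E_\beta\le\eta,\ U_\beta\vee s\in\mathcal G_W\}\,\lambda(\dd s)\,\dd\beta.
\end{equation*}
Insert the law of $U_\beta$ from Lemma \ref{lemma-poisson}. Since $\int_0^\infty\beta^ke^{-\beta E}\dd\beta\le k!/\epsilon^{k+1}$ for $E>\epsilon$, the result is at most $\Xi_2(\mathcal G_W)$. This proves the claim.

By Theorem \ref{theorem-upgraded}, $\BMS$ has an upgraded cover $\mathcal W$ of size $e^{O(1/\epsilon)}$ with capacities in $[c,c+\epsilon^2]$. Draw $K$ channels independently from $\Xi/|\Xi|$. For a given $W\in\mathcal W$, they all miss $\mathcal G_W$ with probability at most $e^{-K/(2|\Xi|)}$. So some set of $K=O(|\Xi|/\epsilon)$ channels meets $\mathcal G_W$ for every $W\in\mathcal W$. After discarding the unused ones, we have an upgraded cover of $\BMS$ with gap at most $\epsilon+\epsilon^2$ and
\begin{equation*}
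\ln K\le\sqrt{(1+2B\eta)\Gamma(c)/\epsilon}+O(\ln(1/\epsilon)).
\end{equation*}
Let $\epsilon\to0$, and then $\eta\to0$.
\end{proof}

\section{Conclusion and Open Problems}
The gaps of the least degraded and the least upgraded BMS channel can be reduced to $\epsilon$ by using more channels, and the number needed is $\exp(\Theta(\epsilon^{-1/2}))$. This fixes the order of $\ln K$ for the dominating sets of \cite{kru13,hu13}. For the family of all channels with $q$ inputs and positive capacity $c$, finite degraded covers of positive capacity exist only when $c>\ln(q-1)$.

Theorems \ref{theorem-lower} and \ref{theorem-upper} each bound a constant from one side. We have not shown that $d_K\ln^2K$ and $u_K\ln^2K$ converge, or that either bound is attained. It is also open to find $\lim_Kd_K$ for additive-noise families such as the one in Proposition \ref{prop-additive}.

\appendix
\subsection{Proof of Lemma \ref{lemma-cell}}\label{app-cell}
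\begin{proof}
Let $\varphi$ be the center of $Q$ and $s_i=\sin^2\varphi_i$. By the chain rule, $D(\Phi(\theta)\|r_Q)$ is at most the sum over $i<q$ of the binary relative entropies between $t_i$ and $s_i$. The $i$-th term is at most
\begin{equation*}
\frac{(t_i-s_i)^2}{s_i(1-s_i)}=\frac{4\sin^2(\theta_i-\varphi_i)\sin^2(\theta_i+\varphi_i)}{\sin^22\varphi_i}.
\end{equation*}
With $\zeta=2^{1+m-j}$, we have $|\theta_i-\varphi_i|\le\zeta$ and $0\le\sin(\theta_i+\varphi_i)\le\sin2\varphi_i+\zeta$. Also $\sin2\varphi_i\ge2^{-j}$, because $2\varphi_i$ is at distance at least $2^{-j}\pi/2$ from $0$ and $\pi$. So the term is at most $4\zeta^2(1+2^j\zeta)^2\le144\cdot4^{-j}16^m$.
\end{proof}

\subsection{Proof of Lemma \ref{lemma-volume}}\label{app-volume}
\begin{proof}
For $-1/c<t<1/\bar c$, the function $g\triangleq1+t(\h-\bar c)$ is positive and monotone on $[0,1]$. At $t=-1/c$ we have $g(x)=O(x^2)$ near $0$. At $t=1/\bar c$ we have $g(x)=O((1-x)\ln\frac1{1-x})$ near $1$. In both cases the integral defining $\gamma$ diverges. By Fatou's lemma and strict convexity, $\gamma$ has a unique interior minimizer $t^*$.

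The case $k=0$ is trivial, so let $k\ge1$. The heights of the corners are $\sum_l\alpha_l(1-\max\{x_i,x_l\})$. This linear map of $\alpha$ has determinant $\prod_i(x_{i+1}-x_i)$. Write each factor as the integral of a variable $y_i$ over $(x_i,x_{i+1})$. Then $\Pi_k$ is the image of $\prod_iw(x_i)\,\dd x\,\dd y\,\dd\alpha$ on the set
\begin{equation*}
0<x_1<y_1<\dots<x_k<y_k<1,\quad\alpha_i>0,\quad\sum_i\alpha_i\le1.
\end{equation*}

Substitute $\alpha_i=r\xi_i/g(x_i)$, where $r>0$ and $\xi$ is a probability vector. For a measurable set $\mathcal E$ of channels, we get
\begin{equation}\label{equ-rep}
\widetilde\Pi_k(\mathcal E)=\gamma(t)^{2k}\,\E\Big[\chi\int1\{U\in\mathcal E\}\,\dd(r^k)\Big].
\end{equation}
Here $x_1,y_1,\dots,x_k,y_k$ are the order statistics of $2k$ independent samples from the density $\sqrt{w/g}/\gamma(t)$. The vector $\xi$ is uniform on the simplex and independent of them. The integral runs over those $r$ for which $\sum_i\alpha_i\le1$, and
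\begin{equation*}
\chi\triangleq\prod_{i=1}^k\sqrt{\frac{w(x_i)\,g(y_i)}{w(y_i)\,g(x_i)}}.
\end{equation*}
Let $B_t=\sqrt{\max g/\min g}$. The points interlace, $w$ is increasing, and $g$ is monotone. Telescoping therefore gives
\begin{equation*}
\sqrt{1-y_k^2}\,/B_t\le\chi\le B_t.
\end{equation*}
Put $\hat H=\sum_i\xi_i\h(x_i)/g(x_i)$. Then $\ln2-\C(U)=r\hat H$, and
\begin{equation}\label{equ-r}
r=\sum_i\alpha_ig(x_i)=(1-t\bar c)\sum_i\alpha_i+t\,r\hat H.
\end{equation}

Since $1-t\bar c>0$, the constraint $\sum_i\alpha_i\le1$ gives $r\le1+t(c-\C(U))$. Part (i) now follows from (\ref{equ-rep}) with $t=0$, and part (ii) follows with $t=t^*$.

For (iii), we first find the limit of $\hat H$. Given the sample, $\hat H$ has mean $k^{-1}\sum_i\h(x_i)/g(x_i)$ and variance $O(1/k)$. The empirical distribution function of the $x_i$ is within $1/k$ of that of the whole sample. So $\hat H$ converges in probability to
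\begin{equation*}
\hat h(t)\triangleq\frac1{\gamma(t)}\int_0^1\frac{\h\sqrt w}{g^{3/2}}=\bar c-2(1-t\bar c)\frac{\gamma'(t)}{\gamma(t)},
\end{equation*}
where we used $\h-\bar cg=(1-t\bar c)(\h-\bar c)$.

Choose $h'>\bar c$ with $\Gamma(c)\,\bar c/h'>\Gamma'$. Fix $t<t^*$ so close to $t^*$ that $\bar c<\hat h(t)<h'$. A single sample exceeds $1-k^{-3}$ with probability $O(k^{-3/2})$. Hence, for large $k$, with probability at least $1/2$ we have both $\bar c\le\hat H\le h'$ and $\chi\ge k^{-3/2}/B_t$.

On this event, consider any $r>0$ with $\bar c-\delta\le r\hat H\le\bar c$. By (\ref{equ-r}) and $\hat H\ge\bar c$,
\begin{equation*}
(1-t\bar c)\sum_i\alpha_i\le\frac{r\hat H}{\bar c}-t\,r\hat H\le1-t\bar c.
\end{equation*}
So $\sum_i\alpha_i\le1$, and the resulting channel has capacity in $[c,c+\delta]$. These values of $r$ contribute
\begin{equation*}
\frac{\bar c^{\,k}-(\bar c-\delta)^k}{\hat H^k}\ge\frac{\delta}{\bar c}\Big(\frac{\bar c}{h'}\Big)^k
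\end{equation*}
to the integral in (\ref{equ-rep}). Since $\gamma(t)^2\ge\Gamma(c)$, the measure in (iii) is at least
\begin{equation*}
\frac{\delta}{2\bar cB_tk^{3/2}}\Big(\frac{\Gamma(c)\,\bar c}{h'}\Big)^k,
\end{equation*}
which exceeds $\delta(\Gamma')^k$ for all large $k$.
\end{proof}

\end{document}
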